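# PARTIAL IDENTIFICATION AND DIRECTED EXPLORATION WITHOUT RECOVERABLE STATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Logged trajectories determine only some of the action effects that a world model must predict. For linear Gaussian latent dynamics, these effects have been characterized when every observation reveals the state and the predictable signal satisfies a spectral separation condition. We remove both assumptions. Observations may come from an unknown noisy sensor, even one with finitely many outputs, while the controller acts on the true state. Under a finite rank condition on the sensor, the known affine identified set remains exact whenever the predictable signal has nonsingular covariance. This threshold is sharp. We then let the sensor miss entire state directions and characterize the identified set by explicit matrix equations and inequalities. Action effects can now be ambiguous even under full action coverage. For nondegenerate systems, the minimum number of probe directions equals the number of unexcited directions plus the number of excited directions that carry feedback from the unsensed state.

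## 1 INTRODUCTION

A planner asks a world model what would happen under actions that were not taken. The training data usually come from a controller, so actions and states are correlated. If the learner can recover the state, it can subtract the feedback and learn from the remaining action variation. A noisy or quantized camera prevents this subtraction. The controller then knows something that the learner does not, and its knowledge can be mistaken for an effect of its actions.

Anonymous (2027) characterizes the ambiguity when states are recoverable. For dynamics $Z^+=AZ+BU+\Xi$ and behavior $U=KZ+E$, Theorem 2 of that paper gives the identified set

$$\{(A-DK,\;B+D):D\Sigma=0\},\qquad \Sigma=\operatorname{Cov}(E). \tag{1}$$

It assumes that the observation is an invertible function of the state and that $R=\operatorname{Cov}(AZ+BU)$ satisfies $\lambda_{\min}(R)>\lambda_{\max}(R)^2$. We ask what the data determine when neither assumption holds and the learner knows neither the sensor nor the state dimension.

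Our argument uses the past and future of a trajectory as additional measurements of the present state. Combining time lags isolates certain polynomials of the state, without recovering the state itself. Conditional independence then lets us multiply a polynomial obtained from the past by one obtained from the future. These products distinguish linear state features from nonlinear features that decay at exactly the same rate.

We make three contributions.

1. **Identification through an unknown noisy sensor.** The set (1) remains exact under $R\succ0$ and a finite rank condition on the sensor. The dynamics may be singular, nondiagonalizable or resonant. For almost every system of dimension $d$, a generic sensor with $d+1$ outputs suffices. No weaker condition than $R\succ0$ works for all feedback gains.
2. **The identified set with hidden state directions.** When the sensor depends on an unknown projection $CZ$, we identify the sensor and characterize all compatible dynamics. The resulting set can be strictly larger than (1).
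3. **The exact number of probe directions.** With $p$ action coordinates and excited subspace $S=\operatorname{ran}\Sigma$ of dimension $r$, the earlier count $p-r$ becomes $p-r+\dim(S\cap K\ker C)$. The lower bound covers adaptive probing.

## 2 Related Work and Motivation

### 2.1 Related Work

**Recovering Gaussian states.** Klindt et al. (2026) use Hermite expansions to prove state recovery for a predictive objective. Zhang et al. (2026) add actions under spectral separation and full coverage, and Anonymous (2027) treats partial coverage. Wang & Gao (2026) remove separation for independent factors without actions by requiring an information-preserving encoder with jointly Gaussian consecutive embeddings. One step of our Theorem 4 uses the same fact as their proof, that a polynomial of a Gaussian vector is Gaussian only if it is affine. All four papers assume invertible observations. Our induction from slow to fast modes follows the idea of Sprekeler et al. (2014), who remove nonlinear functions of sources already extracted.

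**Identification with observation noise.** Gassiat et al. (2020) and Hälvä et al. (2021) allow unknown additive noise. Tolle et al. (2026) use an injective smooth emission followed by a fixed complete noise kernel, with exogenous inputs. Mikulasch & Zenke (2026) allow nuisance variation but require observations to preserve the predictive information. These results cover nonlinear dynamics, which we do not treat. Our sensors are unknown, need not be additive and may discard predictive information.

The use of three conditionally independent views is classical. Allman et al. (2009) apply it to finite hidden states. Hu & Schennach (2008) and Hu & Shum (2012) study continuous states using injective integral operators and a known normalization of the measurement. A finite alphabet or a singular state matrix rules out such injectivity.

**Confounding and stochastic realization.** Proxy methods identify effects under hidden confounding through rank or completeness conditions (Miao et al., 2018; Tennenholtz et al., 2020). For linear measurements, the role of independent excitation is classical (Gustavsson et al., 1977), and Gaussian realizations of a given output process are parameterized by a matrix inequality (Faurre, 1976; Lindquist & Picci, 2015). We use that parameterization in Theorem 5(b). The new step is to show that an unknown nonlinear noisy sensor introduces no further ambiguity.

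### 2.2 From Recoverable States to Unknown Sensors

Observation noise defeats the residual diagnostic of Anonymous (2027), because

$$\mathbb E\operatorname{Cov}(U\mid X)=\Sigma+K\,\mathbb E[\operatorname{Cov}(Z\mid X)]K^\top$$

can be nonsingular when $\Sigma$ is singular. Single transitions also become insufficient. For a scalar state with $B=K=0$, consider $X=cZ+\sqrt{1-c^2}\,\eta$ with independent standard Gaussian $\eta$. Its transitions have the same law as those of a noiseless model with coefficient $c^2A$. We therefore work with the trajectory law. For invertible observations, the Markov property makes this the same information as the law of one transition.

## 3 Setting and identification target

Consider the stationary process

$$U_t=KZ_t+E_t,\qquad Z_{t+1}=AZ_t+BU_t+\Xi_t,\qquad Y_t=CZ_t,\qquad X_t\sim\kappa(\cdot\mid Y_t). \tag{2}$$

Here $Z_t\sim\mathcal N(0,I_d)$ and $U_t\in\mathbb R^p$. The noises $E_t$ and $\Xi_t$ are centered Gaussian, independent of each other, of $Z_t$ and of all earlier variables. Either covariance may be singular. The matrix $C\in\mathbb R^{m\times d}$ has orthonormal rows. The *sensor* $\kappa$ is a Markov kernel into a standard Borel space, and observations are drawn independently given all states and actions. Only $(X_t,U_t)$ is recorded.

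Write $\Sigma=\operatorname{Cov}(E_t)$, $S=\operatorname{ran}\Sigma$, $r=\dim S$ and

$$M=A+BK,\qquad G=\mathbb E[Z_1U_0^\top]=MK^\top+B\Sigma,\qquad R=MM^\top+B\Sigma B^\top.$$

Throughout, $M$ has spectral radius below one.

A sensor is *$n$-informative* if $\mathbb E[q(Y_0)\mid X_0]$ is not identically zero for any nonzero polynomial $q$ of degree at most $n$. We call it *complete* if this holds for every $n$. The case $n=1$ asks only that each direction of $Y_0$ be correlated with some function of $X_0$.

**Proposition 1** (Informative sensors)**.**

*(a) Every sensor from which $Y$ can be recovered is complete.*

*(b) The sensor $X=g(Y)+\varepsilon$ is complete if $g$ is Borel and injective and the independent noise has a characteristic function that is nonzero on a dense set.*

*(c) On a finite alphabet with at least $\binom{m+n}{n}$ letters, the $n$-informative sensors form an open dense set in the metric $\sum_i\mathbb E|\kappa(i\mid Y)-\widetilde\kappa(i\mid Y)|$. On the alphabet $\mathbb N$, the complete sensors form a dense $G_\delta$ set.*

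The *resonance order* $N(M)$ is the largest $n$ such that a nonzero eigenvalue of $M$ is a product of $n$ eigenvalues of $M$, with repetition allowed. For nilpotent $M$, set $N(M)=1$. Otherwise $N(M)\le\log\rho_-/\log\rho_+$, where $\rho_-$ and $\rho_+$ are the smallest and largest nonzero eigenvalue moduli. Each resonance with $n\ge2$ confines $M$ to a proper algebraic set, so $N(M)=1$ for almost every $M$.

We use two model classes.

- **Class F (all directions sensed).** Here $C=I_d$ and the sensor is $N(M)$-informative.
- **Class H (hidden directions allowed).** The sensor is complete and, with $V=\operatorname{ran}C^\top$,

$$\sum_{j\ge0}M^j(MV+\operatorname{ran}G)=\mathbb R^d,\qquad \sum_{j\ge0}(M^\top)^j(M^\top V+\operatorname{ran}K^\top)=\mathbb R^d. \tag{3}$$

Condition (3) says that every state direction is correlated with the past $(Y_t,U_t)_{t<0}$ and with the future $(U_0,Y_1,U_1,\dots)$. It holds for almost every $M$, even when $m=1$.

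Two models are *equivalent* if they give the same law to $(X_t,U_t)_{t\in\mathbb Z}$. Primes denote the second model, whose dimensions $d',m'$ may differ. To compare coordinates, let $\mathcal F=\sigma(X_t,U_t:t\ge0)$ and call $J\in\mathbb R^{d'\times d}$ an *alignment* if

$$\mathbb E[Z_0\mid\mathcal F]=J^\top\mathbb E'[Z_0'\mid\mathcal F]. \tag{4}$$

The *identified set* $\mathcal I(A,B)$ within a class consists of the pairs $(J^{-1}A'J,\;J^{-1}B')$ from equivalent models of dimension $d$ in that class. The next section gives conditions under which $J$ exists, is unique and is invertible.

## 4 State Representation Recovery

**Theorem 2** (Recovery under a finite rank condition)**.** *Let two models in class F be equivalent, and suppose $R\succ0$. There is a unique alignment $J$. It is injective and satisfies*

$$M'J=JM,\qquad K'J=K,\qquad \Sigma'=\Sigma,\qquad B'\Sigma=JB\Sigma. \tag{5}$$

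*In particular $d'\ge d$, with equality if $R'\succ0$. Moreover, $J^\top J=I_d$ if $\ker A\cap\ker K=\{0\}$ or if both sensors reveal the state.*

The hypotheses of Anonymous (2027) are a special case. Spectral separation gives $R\succ0$ and $\|M\|_{\rm op}<1$, and an invertible observation is complete. Theorem 2 concerns what the data determine. It does not assert that minimizing squared prediction error finds these coordinates.

For example, take $M=\operatorname{diag}(0.9,0.81,0)$ and $B\Sigma B^\top=\operatorname{diag}(0,0,0.1)$. Separation fails, $M$ is singular, and $z_1^2-1$ decays at the same rate as $z_2$. Here $N(M)=2$, so a generic sensor with ten outputs suffices for every feedback gain.

**Proposition 3** (The threshold is sharp)**.** *Let $C=I_d$ and $Rv=0$ for a unit vector $v$. There is a complete sensor for which the model is equivalent to a noiseless model of the same dimension with*

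$$\Sigma'=\Sigma+\tfrac12Kvv^\top K^\top,\qquad B'\Sigma'=B\Sigma+\tfrac12Mvv^\top K^\top.$$

*Consequently, for fixed $(M,B,\Sigma)$, the conclusion of Theorem 2 holds for all gains $K$ and all complete sensors if and only if $R\succ0$.*

The failure affects causal conclusions. Take $B=0$, $A=\frac12e_2e_1^\top$, $v=e_1$ and $0\ne Ke_1\in S$. Actions have no effect in this model, but excited actions have a nonzero effect in the equivalent one.

Class F excludes a camera that sees positions but no velocities. The next theorem covers that situation and also recovers the sensor.

**Theorem 4** (Recovery with hidden directions)**.** *Let two models in class H be equivalent. Then $d'=d$ and $m'=m$. There is a unique alignment $J$, which is invertible, and an orthogonal $Q$ such that $\kappa'(\cdot\mid Qy)=\kappa(\cdot\mid y)$ for almost every $y$ and*

$$M'J=JM,\quad K'J=K,\quad G'=JG,\quad C'J=QC,\quad JC^\top=C'^\top Q. \tag{6}$$

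Thus the unknown sensor reveals as much about the system, at the population level, as exact measurements of $CZ_t$ in an unknown orthonormal basis.

## 5 Partial Identification and Counterfactual Prediction

For a symmetric $\Delta\in\mathbb R^{d\times d}$, put $P_\Delta=I_d-\Delta$ and $\Sigma_\Delta=\Sigma+K\Delta K^\top$. Call $(\Delta,D)$ *feasible* if

$$\Delta C^\top=0,\qquad D\Sigma_\Delta=A\Delta K^\top, \tag{7}$$

$$P_\Delta\succ0,\qquad \Sigma_\Delta\succeq0,\qquad P_\Delta\succeq MP_\Delta M^\top+(B+D)\Sigma_\Delta(B+D)^\top. \tag{8}$$

**Theorem 5** (The identified set under an unknown sensor)**.**

*(a) In class F with $R\succ0$,*

$$\boxed{\mathcal I(A,B)=\{(A-DK,\;B+D):D\Sigma=0\}.}$$

*(b) In class H,*

$$\boxed{\mathcal I(A,B)=\{(A-DK,\;B+D):(\Delta,D)\text{ is feasible for some }\Delta\}.}$$

The matrix $\Delta$ moves variance between the unsensed state and the noises. Action variation that one model attributes to hidden feedback becomes independent exploration in another, and $D$ is the resulting change in the inferred effect.

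If the controller ignores the hidden directions, so that $K\ker C=\{0\}$, then $\Delta K^\top=0$ and part (b) reduces to (1). In general, define

$$S_\star=\Sigma\,(K\ker C)^\perp\subseteq S. \tag{9}$$

We show next that $S_\star$ takes the place of $S$ as the subspace on which action effects are known.

## 6 Directed Exploration

A *probe* is a recorded vector added to the controller's action. Experiments start from the stationary law. A scheme is *confined to* a subspace $\mathcal T\subseteq\mathbb R^p$ if all its probes lie in $\mathcal T$. Probes may depend on the recorded history.

**Theorem 6** (Span criterion and minimum count)**.** *Assume either setting of Theorem 5. The subspace $S_\star$ is the same for all equivalent models in the class, and every displacement $D$ in the identified set vanishes on it.*

*(a) Suppose $S_\star+\mathcal T=\mathbb R^p$. The behavior law, together with the trajectory laws after single probes of nondegenerate Gaussian amplitude along a basis of $\mathcal T$, identifies $(A,B)$.*

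*(b) Suppose that $C=I_d$, or that $\operatorname{Cov}(\Xi_t)\succ0$ and $\ker A\cap\ker C=\{0\}$. For every $e\notin S_\star+\mathcal T$, some equivalent model has $De\ne0$ and produces the same data law under every scheme confined to $\mathcal T$.*

*Under the condition in (b), the minimum number of probe directions is therefore*

$$\boxed{p-r+\dim(S\cap K\ker C).} \tag{10}$$

Taking $\mathcal T=\{0\}$ in (b) shows that behavior data determine $Be$ exactly when $e\in S_\star$. For $C=I_d$, the count of Anonymous (2027, Theorem 6) survives unknown sensor noise. With hidden directions, even full coverage $\Sigma\succ0$ leaves $\dim(K\ker C)$ directions to probe.

## 7 Conclusion

Partial identification of linear Gaussian world models needs neither recoverable states nor spectral separation. If an informative sensor covers every state direction and every direction is partly predictable, only the effects of unexcited actions remain ambiguous. Feedback from unsensed directions creates a second ambiguity, whose cost in probe directions is given by (10).

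These are population results that use arbitrarily long lags, and we prove no finite-sample rate. We also leave open whether the order $N(M)$ in Theorem 2 can be reduced for resonant systems.

## A Polynomial features of an unobserved state

### A.1 Hermite structure

Let $H$ be the complex $L^2$ space of $\mathcal N(0,I_d)$, with the *bilinear* pairing $\langle a,b\rangle=\mathbb E[a(Z_0)b(Z_0)]$. Write $\ell_v(z)=v^\top z$. Let $\mathcal P$ denote the polynomials, $\mathcal P_n$ those of degree at most $n$, and $\mathcal P(F)$ the polynomials in the forms $\ell_v$ with $v\in F$. For bounded measurable $f$, put $\kappa f(z)=\mathbb E[f(X_0)\mid Z_0=z]$.

We use the following standard facts (Janson, 1997, Chapters 2–4). The space $H$ is the orthogonal sum of the Hermite spaces $H_n$. The Wick products ${:}\ell_{v_1}\cdots\ell_{v_n}{:}$ identify $H_n$ with the $n$th symmetric tensor power of $\mathbb C^d$. For centered variables $\xi_i$ that are jointly Gaussian with $Z_0$,

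$${:}\xi_0\xi_1\cdots\xi_n{:}=\xi_0\,{:}\xi_1\cdots\xi_n{:}-\sum_{i=1}^n\mathbb E[\xi_0\xi_i]\;{:}\!\prod_{j\ge1,\,j\ne i}\!\xi_j{:}, \tag{11}$$

$$\mathbb E[\,{:}\xi_1\cdots\xi_n{:}\mid Z_0]={:}\mathbb E[\xi_1\mid Z_0]\cdots\mathbb E[\xi_n\mid Z_0]{:}. \tag{12}$$

Define $T^\pm a=\mathbb E[a(Z_{\pm1})\mid Z_0]$. These operators are transposes under the pairing. By (12), they act factor by factor on Wick products, and

$$T^+\ell_v=\ell_{M^\top v},\quad T^-\ell_v=\ell_{Mv},\quad \mathbb E[\theta^\top U_0\mid Z_0]=\ell_{K^\top\theta},\quad \mathbb E[\theta^\top U_{-1}\mid Z_0]=\ell_{G\theta}. \tag{13}$$

Choose $k$ with $\|M^k\|_{\rm op}<1$. Then $(T^\pm)^k$ has norm at most $\|M^k\|_{\rm op}^n$ on the finite-dimensional space $H_n$, so it is compact.

For $\mu\ne0$, let $\Pi_\mu^\pm$ be the Riesz projection onto the generalized eigenspace $\mathcal E_\mu^\pm$ of $T^\pm$, taken to be zero if $\mu$ is not an eigenvalue. The two projections are transposes and preserve every $H_n$. The space $\mathcal E_\mu^\pm$ is finite-dimensional. It is spanned by Wick products of linear generalized eigenfunctions whose eigenvalues multiply to $\mu$.

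**Lemma 7** (Moment matching)**.** *Suppose the sensor is $n$-informative. For every $q\in\mathcal P(V)\cap\mathcal P_n$, there is a bounded $f$ with $\kappa f-q$ orthogonal to $\mathcal P_n$.*

*Proof.* Project the functions $\kappa f$ orthogonally onto $\mathcal P(V)\cap\mathcal P_n$. A polynomial in this space that is orthogonal to the image has zero conditional mean given $X_0$, so it vanishes. Hence some $\kappa f$ projects to $q$. The difference $\kappa f-q$ is a function of $Y_0$, and conditioning on $Y_0$ maps $\mathcal P_n$ into $\mathcal P(V)\cap\mathcal P_n$. □

### A.2 Linking equivalent models

Fix two equivalent models. Write $a\sim a'$ if $\langle a,\kappa f\rangle=\langle a',\kappa'f\rangle$ for all bounded $f$. This means that $a$ and $a'$ have the same conditional mean given $X_0$.

Let $\mathcal L^-$ be the closure in $H\oplus H'$ of the pairs

$$\big(\mathbb E[\Phi\mid Z_0],\;\mathbb E'[\Phi\mid Z_0']\big),$$

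where $\Phi$ is a square-integrable function of $(X_t,U_t)_{t<0}$. Define $\mathcal L^+$ in the same way using $(U_0,X_1,U_1,\dots)$. Both spaces contain $(1,1)$ and are closed under complex conjugation. We call the components of a pair *past partners* or *future partners*, respectively.

**Lemma 8** (Operations on partners)**.**

*(a) If $(a,a')\in\mathcal L^-$ and $(b,b')\in\mathcal L^+$, then $ab\sim a'b'$. In particular, $a\sim a'$, $b\sim b'$ and $\langle a,b\rangle=\langle a',b'\rangle$.*

*(b) For bounded $f$ and $\mu\ne0$, the maps $b\mapsto T^\pm(b\,\kappa f)$ and $b\mapsto\Pi_\mu^\pm(b\,\kappa f)$, applied in both models, preserve $\mathcal L^\pm$.*

*(c) For a polynomial $\pi$, the map $b\mapsto\mathbb E[\pi(U_{-1})b(Z_{-1})\mid Z_0]$ preserves the polynomial pairs in $\mathcal L^-$. The map $b\mapsto\mathbb E[\pi(U_0)b(Z_1)\mid Z_0]$ preserves those in $\mathcal L^+$.*

*Proof.* Given $Z_0$, the past, $X_0$ and the future are independent. For generating pairs, both sides of $\langle ab,\kappa f\rangle=\langle a'b',\kappa'f\rangle$ therefore equal the observable moment $\mathbb E[\Phi^-f(X_0)\Phi^+]$. Continuity gives (a).

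Shift a generating variable $\Phi$ one step away from time zero and multiply it by $f(X_{\pm1})$. By the Markov property, its conditional mean changes from $b$ to $T^\pm(b\,\kappa f)$. This bounded map thus preserves $\mathcal L^\pm$. Taking $f=1$ shows that $\mathbf T=T^\pm\oplus T'^\pm$ preserves $\mathcal L^\pm$.

A power of $\mathbf T$ is compact, so its spectrum can accumulate only at zero. Cover the spectrum by the interiors of finitely many disjoint closed discs, one centered at zero and one isolating $\mu$. By Runge's theorem, there are polynomials $p_k$ converging uniformly to $1/z$ on the disc around $\mu$ and to zero on the others. Then $p_k(\mathbf T)\mathbf T\to\Pi_\mu^\pm\oplus\Pi_\mu'^\pm$ in norm. Applying this to $(b\,\kappa f,b'\kappa'f)$ completes (b).

For bounded $\pi$, the same shift argument shows that the maps in (c) preserve $\mathcal L^\pm$. Truncation and dominated convergence extend this to polynomial $\pi$ and polynomial pairs. The resulting functions are polynomials by (12). □

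Suppose that $(\ell_v,\ell_{Jv})\in\mathcal L^-$ for every $v$. Part (a) gives

$$\mathbb E[\ell_v(Z_0)f(X_0)\Phi^+]=\mathbb E'[\ell_{Jv}(Z_0')f(X_0)\Phi^+]. \tag{14}$$

The products $f(X_0)\Phi^+$ determine conditional expectations given $\mathcal F$, so $J$ is an alignment. It is the only one if

$$\mathbb E'[w^\top Z_0'\mid\mathcal F]=0\quad\Longrightarrow\quad w=0. \tag{15}$$

### A.3 Examples of sensors

*Proof of Proposition 1.* In (a), $\mathbb E[q(Y)\mid X]=q(Y)$.

In (b), a zero conditional mean gives $\mathbb E[q(Y)e^{i\omega^\top g(Y)}]=0$ for a dense set of $\omega$, and hence for all $\omega$. The image under $g$ of the signed measure $q\,d\mathcal N(0,I_m)$ is then zero. A Borel injection has a measurable inverse on its image, so $q=0$.

For (c), let $k=\binom{m+n}{n}$ and choose a basis $q_1,\dots,q_k$ of the polynomials of degree at most $n$. A sensor is $n$-informative exactly when the matrix $(\mathbb E[q_j(Y)\kappa(i\mid Y)])_{ij}$ has rank $k$. Its entries are continuous in the stated metric by Cauchy–Schwarz, which proves openness.

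Point evaluations span the dual of this polynomial space. Thus the Gaussian mean and some $k-1$ evaluations form a basis of the dual. They remain a basis when the evaluations are replaced by Gaussian averages over small disjoint balls. The sensor $\kappa_0$ that reports which ball contains $Y$, if any, is therefore $n$-informative.

For any $\kappa$, a suitable minor for $(1-t)\kappa+t\kappa_0$ is a polynomial in $t$ that is nonzero at $t=1$. It is nonzero for all small $t>0$, which proves density. The same argument applies on $\mathbb N$, where Baire's theorem gives the last claim. □

## B Recovery under a finite rank condition

*Proof of Theorem 2.* Put $N=N(M)$, and call $\mu\ne0$ *low* if $\mathcal E_\mu^\pm\subseteq\mathcal P_N$. Every nonzero eigenvalue of $M$ is low. So is every subproduct of a factorization of such an eigenvalue, since any factorization of the subproduct extends to one of the eigenvalue.

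If $\mu$ is low and $q\in\mathcal E_\mu^\pm$, Lemma 7 gives $f$ with $\Pi_\mu^\pm\kappa f=q$. Lemma 8(b) then shows that

$$\text{some }q'\in\mathcal E_\mu'^\pm\text{ satisfies }(q,q')\in\mathcal L^\pm. \tag{16}$$

**Step 1: the nonzero eigenvalues agree.** Suppose not, and choose $\lambda\ne0$ of largest modulus whose algebraic multiplicities in $M$ and $M'$ differ. This step does not use $R\succ0$, so by symmetry we may assume that the multiplicity is larger in $M$.

A factorization of $\lambda$ with at least two factors uses only eigenvalues of strictly larger modulus. The parts of $\mathcal E_\lambda^+$ and $\mathcal E_\lambda'^+$ of Hermite degree at least two therefore have equal dimension. Hence $\dim\mathcal E_\lambda^+>\dim\mathcal E_\lambda'^+$. But conditioning on $X_0$ is injective on $\mathcal E_\lambda^+$, and by (16) its image lies in the corresponding image of $\mathcal E_\lambda'^+$. This is a contradiction.

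It follows that $N(M')=N$, and that $\mathcal E_\mu^\pm\cap H_n$ and $\mathcal E_\mu'^\pm\cap H_n'$ have equal dimension for all $\mu\ne0$ and all $n$.

**Step 2: every linear form has a past partner.** For $q\in\mathcal P_N$ and $q'\in\mathcal P_N'$, write $Wq=q'$ when $q\sim q'$. Both sensors are $N$-informative, so $W$ is a well-defined injective linear map on a subspace of $\mathcal P_N$. It commutes with conjugation. By (16) and Step 1, for low $\mu$ it maps $\mathcal E_\mu^\pm$ onto $\mathcal E_\mu'^\pm$, with $(q,Wq)\in\mathcal L^\pm$ for $q\in\mathcal E_\mu^\pm$.

If $v^\top M=0$ and $v^\top G=0$, then $v^\top B\Sigma=0$ and $v^\top Rv=0$. Thus $R\succ0$ gives $\operatorname{ran}M+\operatorname{ran}G=\mathbb R^d$. Iterating this identity yields

$$\operatorname{ran}M^d+\sum_{j<d}M^j\operatorname{ran}G=\mathbb R^d. \tag{17}$$

Over $\mathbb C$, the first summand is the sum of the generalized eigenspaces for nonzero eigenvalues, to which (16) applies. For the other summands, (13) gives $(\ell_{M^jG\theta},\ell_{M'^jG'\theta})\in\mathcal L^-$. Consequently,

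$$W\ell\text{ is defined and }(\ell,W\ell)\in\mathcal L^-\quad\text{for every }\ell\in H_1. \tag{18}$$

**Step 3: forward eigenspaces keep their degrees.** We show, for every nonzero eigenvalue $\lambda$ and every $n$, that $W$ maps $\mathcal E_\lambda^+\cap H_n$ onto $\mathcal E_\lambda'^+\cap H_n'$. We use induction on decreasing $|\lambda|$. The dimensions agree, so inclusion suffices.

First let $n\ge2$. Take linear forms $\ell_i\in\mathcal E_{\lambda_i}^+$ with $\lambda_1\cdots\lambda_n=\lambda$. Each $|\lambda_i|$ exceeds $|\lambda|$, so $\ell_i'=W\ell_i$ is linear by induction. The pair $(\ell_i,\ell_i')$ lies in $\mathcal L^+$ by Step 2 and in $\mathcal L^-$ by (18). In particular, $\langle\ell_i,\ell_j\rangle=\langle\ell_i',\ell_j'\rangle$.

For $I\subseteq\{1,\dots,n\}$, let $w_I$ and $w_I'$ be the Wick products of the forms indexed by $I$. We claim that $Ww_I=w_I'$, and use a second induction on $|I|$. The claim holds for $I=\varnothing$. Suppose it holds for sets of size at most $|I|$, and let $j\notin I$. The product $\prod_{i\in I}\lambda_i$ is low, so $(w_I,w_I')\in\mathcal L^+$. Lemma 8(a) gives $\ell_jw_I\sim\ell_j'w_I'$. The correction terms in (11) have equal coefficients and correspond by induction. Hence $w_{I\cup\{j\}}\sim w'_{I\cup\{j\}}$. Both have degree at most $N$, which proves the claim and the case $n\ge2$.

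Now let $\ell\in\mathcal E_\lambda^+\cap H_1$. By the case just proved, $W\ell=\ell'+Wq$, where $\ell'$ is linear and both $q\in\mathcal E_\lambda^+$ and $Wq$ have only Hermite degrees at least two. Pairing the past partners $(\bar\ell,\overline{W\ell})$ with the future partners $(q,Wq)$ gives

$$0=\langle\bar\ell,q\rangle=\langle\overline{W\ell},Wq\rangle=\|Wq\|_2^2.$$

Thus $W\ell$ is linear, and the induction is complete.

**Step 4: all linear forms have linear partners.** Let $\ell\in\mathcal E_\lambda^-\cap H_1$ with $\lambda\ne0$, and let $b'\in H_n'$ with $n\ne1$. Since $W\ell\in\mathcal E_\lambda'^-$, transposition and Step 3 give

$$\langle W\ell,b'\rangle=\langle W\ell,\Pi_\lambda'^+b'\rangle=\langle\ell,W^{-1}\Pi_\lambda'^+b'\rangle=0.$$

So $W\ell$ is linear. The partners of the forms $\ell_{M^jG\theta}$ are also linear. By (17), there is a matrix $J$ with $W\ell_v=\ell_{Jv}$ for all $v$. It is real and injective. It is an alignment by (14), and (15) holds because the second sensor is 1-informative.

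**Step 5: the parameters.** Invariance of $\mathcal L^-$ and (13) give $JM=M'J$ and $JG=G'$. The pair $(\ell_{K^\top\theta},\ell_{K'^\top\theta})$ lies in $\mathcal L^+$. The definition of $W$ therefore gives $JK^\top=K'^\top$, while pairing with $(\ell_v,\ell_{Jv})$ gives $K=K'J$. Hence

$$K'K'^\top=K'JK^\top=KK^\top.$$

The action covariances agree, so $\Sigma'=\Sigma$. Finally,

$$B'\Sigma=G'-M'K'^\top=J(G-MK^\top)=JB\Sigma.$$

If $R'\succ0$, exchanging the models gives $d\ge d'$.

If $\ker A\cap\ker K=\{0\}$, then $\operatorname{ran}M^\top+\operatorname{ran}K^\top=\mathbb R^d$. The argument for (18), with $(M^\top,K^\top)$ in place of $(M,G)$, puts every $(\ell_v,\ell_{Jv})$ in $\mathcal L^+$ as well. Lemma 8(a) gives $J^\top J=I_d$. If both sensors reveal the state, (4) reads $Z_0=J^\top Z_0'$, and taking covariances gives the same conclusion. □

*Proof of Proposition 3.* Let $c=2^{-1/2}$ and $L=I_d-(1-c)vv^\top$. Use the sensor

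$$X_t=LZ_t+cv\eta_t$$

with independent standard Gaussian $\eta_t$. It is complete by Proposition 1(b), and $X_t\sim\mathcal N(0,I_d)$. Direct calculation gives

$$Z_t=LX_t+v\zeta_t,\qquad \zeta_t=\tfrac12(v^\top Z_t-\eta_t),$$

where $\zeta_t$ has variance $1/2$ and is uncorrelated with $X_t$.

Since $Rv=0$, we have $v^\top M=0$ and $v^\top B\Sigma=0$. Thus $LM=M$, $LB\Sigma=B\Sigma$ and $v^\top Z_t=v^\top\Xi_{t-1}$. By joint Gaussianity, $\zeta_t$ is independent of $X_t$ and all earlier observations and actions. Now

$$U_t=KLX_t+[Kv\zeta_t+E_t],$$

$$X_{t+1}=MLX_t+[Mv\zeta_t+LBE_t+L\Xi_t+cv\eta_{t+1}].$$

The brackets are jointly independent of $X_t$ and the earlier records. Take the first as $E_t'$, and regress the second on it to obtain $B'E_t'+\Xi_t'$. This defines a model (2) with state $X_t$, identity sensor, $K'=KL$ and $A'=ML-B'K'$. Its closed-loop matrix $ML=L^{-1}ML$ is stable. The covariances of the brackets give the stated formulas.

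For fixed $(M,B,\Sigma)$ with singular $R$, any gain with $Kv\ne0$ violates $\Sigma'=\Sigma$. Theorem 2 supplies the converse. □

## C Recovery with hidden directions

*Proof of Theorem 4.* **Step 1: every polynomial has polynomial partners.** Call a subspace $F\subseteq\mathbb R^d$ *good* if every element of $\mathcal P(F)$ has a polynomial past partner. The zero subspace is good. Let $P_\infty$ be the projection onto $\operatorname{ran}M^d$ along $\ker M^d$. We claim that if $F$ is good, then so are

$$MF+\operatorname{ran}G\qquad\text{and}\qquad P_\infty(F+V). \tag{19}$$

The products $\pi(U_{-1})b(Z_{-1})$ with $b\in\mathcal P(F)$ span all Wick products of the variables $\theta^\top U_{-1}$ and $\ell_v(Z_{-1})$, $v\in F$. By (12) and (13), their conditional means span $\mathcal P(MF+\operatorname{ran}G)$. Lemma 8(c) proves the first claim.

For the second, let $b\in\mathcal P(F)$, $q\in\mathcal P(V)$ and $\mu\ne0$. Apply Lemma 7 at an order so large that $b(\kappa f-q)$ pairs to zero with $\mathcal E_\mu^+$. Then $\Pi_\mu^-(bq)=\Pi_\mu^-(b\,\kappa f)$, which has a polynomial past partner by Lemma 8(b). On any polynomial, the sum $\sum_{\mu\ne0}\Pi_\mu^-$ has finitely many nonzero terms and replaces each Wick factor $\ell_v$ by $\ell_{P_\infty v}$. The products $bq$ span $\mathcal P(F+V)$, so the second claim follows.

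Starting from zero and alternating the operations in (19), we find that $P_\infty\sum_{j<k}M^j(V+\operatorname{ran}G)$ is good for every $k$. By (3), this equals $\operatorname{ran}M^d$ for large $k$. Condition (3) also gives $\operatorname{ran}M+\operatorname{ran}G=\mathbb R^d$, and hence (17). Applying the first operation $d$ more times shows that $\mathbb R^d$ is good.

The same proof with $(M^\top,K^\top)$ supplies future partners. Both conclusions also hold with the models exchanged.

**Step 2: partners are unique.** Suppose $(0,b')\in\mathcal L^\pm$ with $b'$ a polynomial. Step 1 gives a pair $(a,\overline{b'})\in\mathcal L^\mp$, so Lemma 8(a) gives $\|b'\|_2^2=0$. By symmetry, the polynomial pairs in $\mathcal L^\pm$ form the graphs of linear bijections $W^\pm:\mathcal P\to\mathcal P'$. They fix $1$, commute with conjugation and satisfy

$$ab\sim(W^-a)(W^+b),\qquad \langle a,b\rangle=\langle W^-a,W^+b\rangle. \tag{20}$$

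**Step 3: multiplication by sensed polynomials is preserved.** Fix $q\in\mathcal P(V)$. For large $n$, choose $f_n$ with $\kappa f_n-q$ orthogonal to $\mathcal P_n$. For fixed polynomials $a,b$ and all large $n$, (20) gives

$$\langle\kappa'f_n,(W^-a)(W^+b)\rangle=\langle q,ab\rangle. \tag{21}$$

Set $b=1$ and use the second identity in (20). This shows that $\langle\kappa'f_n,c'\rangle\to\langle W^+q,c'\rangle$ for every $c'\in\mathcal P'$. Setting $a=1$ gives the same limit with $W^-q$. Hence $W^+q=W^-q=:q'$.

Each $\kappa'f_n$ is a function of $Y_0'$, so the limit is unchanged when $c'$ is replaced by the polynomial $\mathbb E'[c'\mid Y_0']$. Therefore $q'=\mathbb E'[q'\mid Y_0']\in\mathcal P'(V')$. Taking the limit in (21) now gives

$$\langle W^-a,\;q'W^+b\rangle=\langle a,qb\rangle=\langle W^-a,\;W^+(qb)\rangle.$$

Since $W^-$ is onto, $W^+(qb)=q'W^+b$. By symmetry, $W^+$ and $W^-$ restrict to the same algebra isomorphism $\mathcal P(V)\to\mathcal P'(V')$, and it preserves expectations.

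**Step 4: this isomorphism is a rotation.** Let $\ell\in\mathcal P(V)$ be a real linear form of variance one. Its image $q'$ is a real polynomial with standard Gaussian moments. Monotone convergence gives $\mathbb E'\exp(q'^2/4)=\sqrt2$.

If $q'$ had degree $k\ge2$, then $|q'(z)|\ge c\|z\|^k$ would hold for some $c>0$ on an open cone outside a ball. The preceding expectation would be infinite. Thus $q'$ is a centered linear form.

It follows that $W^\pm\ell_{C^\top y}=\ell_{C'^\top Qy}$ for a linear isometry $Q$. By symmetry, $m'=m$ and $Q$ is orthogonal. Multiplicativity and (20) give

$$\mathbb E[q(Y_0)f(X_0)]=\mathbb E'[q(Q^\top Y_0')f(X_0)] \tag{22}$$

for all polynomials $q$ and bounded $f$. Polynomials are dense in Gaussian $L^2$. Letting $f$ range over a countable determining class gives $\kappa'(\cdot\mid Qy)=\kappa(\cdot\mid y)$ almost everywhere.

**Step 5: the hidden directions.** The map $W^-$ intertwines $T^-$ with $T'^-$. It sends $\ell_{G\theta}$ to $\ell_{G'\theta}$ and $\ell_{C^\top y}$ to $\ell_{C'^\top Qy}$. By (3), it sends every linear form to a linear form, and by symmetry so does its inverse. Hence $W^-\ell_v=\ell_{Jv}$ for an invertible real $J$ with

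$$JM=M'J,\qquad JG=G',\qquad JC^\top=C'^\top Q. \tag{23}$$

Likewise, $W^+\ell_v=\ell_{\widetilde Jv}$ with $\widetilde JK^\top=K'^\top$ and $\widetilde JC^\top=C'^\top Q$. Equation (20) gives $\widetilde J=J^{-\top}$, which proves (6).

The matrix $J$ is an alignment by (14). If $\mathbb E'[w^\top Z_0'\mid\mathcal F]=0$, then $\ell_w$ is orthogonal to the second component of every pair in $\mathcal L^+$. These components include $\ell_w$ itself, so $w=0$. This proves (15) and uniqueness. □

## D Geometry of the Identified Set

*Proof of Theorem 5.* For an equivalent model of dimension $d$, put $D=J^{-1}B'-B$. In both classes $M'J=JM$ and $K'J=K$, so

$$J^{-1}A'J=M-(B+D)K=A-DK.$$

(a) Equation (5) gives $D\Sigma=0$. Conversely, $D\Sigma=0$ implies $DE_t=0$ almost surely. Replacing $(A,B)$ by $(A-DK,B+D)$ then leaves the whole process unchanged, with alignment $I_d$. This is the cancellation used by Anonymous (2027).

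(b) The aligned state $\widetilde Z_t=J^{-1}Z_t'$ has covariance $P=J^{-1}J^{-\top}\succ0$. The last two identities in (6) give $PC^\top=C^\top$. Set $\Delta=I_d-P$. Equality of the action covariances gives $\Sigma'=\Sigma_\Delta$. Since $J^{-1}G'=G$,

$$MPK^\top+(B+D)\Sigma_\Delta=MK^\top+B\Sigma. \tag{24}$$

Using $M=A+BK$, this rearranges to $D\Sigma_\Delta=A\Delta K^\top$. Stationarity of $\widetilde Z_t$ gives the last inequality in (8). Thus $(\Delta,D)$ is feasible.

Conversely, take a feasible pair and put $P=P_\Delta$. Form a system with parameters $(A-DK,B+D,K,\Sigma_\Delta,C,\kappa)$, using the slack in the last inequality of (8) as its process noise covariance. Its closed-loop matrix is $M$, and its stationary state $\widetilde Z_t$ has covariance $P$.

By (7), the covariance of $(Y_0,U_0)$ is unchanged. By (7) and (24), the cross-covariance of $\widetilde Z_1$ with $(Y_0,U_0)$ is still $[MC^\top\;\;G]$. The covariance of $(Y_j,U_j)$ with $(Y_0,U_0)$ is therefore

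$$\begin{bmatrix}C\\K\end{bmatrix}M^{j-1}[MC^\top\;\;G],\qquad j\ge1,$$

in both systems. The Gaussian processes $(Y_t,U_t)$ have the same law, so the recorded processes do too.

Whiten the new state by $Z_t'=P^{-1/2}\widetilde Z_t$, which gives $C'=C$. The covariances of the state with the past and the future have changed only by invertible matrices. Hence (3) holds and the model lies in class H.

It remains to check its alignment. The law of $(Y_0,X_0)$ is unchanged, so (22) and 1-informativeness force $Q=I_m$. The matrix $P^{-1/2}$ solves (23), and (3) makes that solution unique. The aligned parameters are thus $(A-DK,B+D)$. □

## E Intervention Directions and Joint Identification

*Proof of Theorem 6.* In class F we have $S_\star=S$, and the opening claims follow from Theorems 2 and 5.

In class H, (6) gives $K'\ker C'=K\ker C$. If $\theta\perp K\ker C$, then $K^\top\theta\in\operatorname{ran}C^\top$, so $\Delta K^\top\theta=0$. It follows that $\Sigma'\theta=\Sigma\theta$ and

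$$D\Sigma\theta=D\Sigma_\Delta\theta=A\Delta K^\top\theta=0.$$

Thus $S_\star'=S_\star$ and $D$ vanishes on $S_\star$.

(a) Add the probe $\tau e$ at time $-1$. Then $Z_0\sim\mathcal N(\tau Be,I_d)$, and the later evolution given $Z_0$ is unchanged. For bounded $\mathcal F$-measurable $\Phi$,

$$\mathbb E_\tau\Phi=\mathbb E\big[\Phi\exp(\tau Z_0^\top Be-\tfrac12\tau^2\|Be\|^2)\big].$$

If two models agree when $\tau$ is Gaussian and recorded, these functions agree for almost every $\tau$, and hence everywhere by continuity. Differentiating at zero and using (4) gives

$$\mathbb E'[\Phi Z_0'^\top](B'e-JBe)=0.$$

By (15), $De=0$. Therefore $D$ vanishes on $S_\star+\mathcal T=\mathbb R^p$.

(b) Choose $\phi\perp S_\star+\mathcal T$ with $\phi^\top e\ne0$. By (9),

$$S_\star^\perp=\{\phi:\Sigma\phi\in K\ker C\}. \tag{25}$$

If $\Sigma\phi=0$, take $\Delta=0$ and $D=a\phi^\top$ for any $a\ne0$. This is always the case when $C=I_d$.

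Otherwise, choose $w\in\ker C$ with $Kw=\Sigma\phi\ne0$, and set

$$\Delta=\epsilon ww^\top,\qquad D=\frac{\epsilon}{1+\epsilon\phi^\top\Sigma\phi}\,Aw\phi^\top.$$

Since $\phi^\top\Sigma_\Delta=(1+\epsilon\phi^\top\Sigma\phi)(Kw)^\top$, the equations (7) hold. For small $\epsilon>0$ we have $P_\Delta\succ0$ and $\Sigma_\Delta\succeq0$. The last inequality in (8) also holds, because its slack at $\epsilon=0$ is $\operatorname{Cov}(\Xi_t)\succ0$. Finally, $Aw\ne0$ by assumption.

In either case, Appendix D constructs an equivalent model with the same sensor, $De\ne0$ and $D\mathcal T=\{0\}$. Couple the models so that their unprobed processes $(Y_t,U_t)$ coincide. Use the same auxiliary randomness for their sensors and probing rules.

In aligned coordinates, probes $u_t$ shift $Y_t$ by $C\delta_t$ and $U_t$ by $K\delta_t+u_t$, where

$$\delta_0=0,\qquad \delta_{t+1}=M\delta_t+Bu_t.$$

The second model has $B+D$ in this recursion, which changes nothing when $u_t\in\mathcal T$. By induction on $t$, all observations, actions and probes coincide. This proves (b), including for adaptive schemes.

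Together, (a) and (b) show that the minimum dimension of $\mathcal T$ is $\dim S_\star^\perp$. By (25), this equals $\dim\ker\Sigma+\dim(S\cap K\ker C)$, which is (10). □
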